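\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\clconv}{\overline{\operatorname{conv}}\,}
\newcommand{\To}{\rightrightarrows}

\begin{document}

\title{Kirszbraun-Valentine and firmly nonexpansive extensions:\\
a short proof via a single minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
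\noindent
We prove the constructive Kirszbraun-Valentine Theorem by minimizing an
explicit supremum of squared distances. The proof uses only completeness and
the expansion of squared norms. The resulting mapping is exactly the one that
Bauschke and Wang obtained from the proximal average, and its range lies
automatically in the closed convex hull of the given values.
\end{abstract}

\section{Introduction}

The letters $X$, $Y$ and $H$ stand for real Hilbert spaces. The product
$X\times Y$ is normed by $\|(u,v)\|^2=\|u\|^2+\|v\|^2$, and $S$ is an
arbitrary nonempty subset of $X$.

\begin{definition}
We call $T\colon S\to Y$ \emph{nonexpansive} when
$\|Ts-Ts'\|\leq\|s-s'\|$ for all $s,s'\in S$.
\end{definition}

Our subject is the following classical result \cite{K34,V45}.

\begin{fact}[Kirszbraun-Valentine]\label{f:KV}
Every nonexpansive $T\colon S\to Y$ is the restriction of a nonexpansive
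mapping $\widetilde T\colon X\to Y$.
\end{fact}

The traditional proof combines an intersection property of finitely many
balls \cite{Sch53}, a passage to infinitely many balls, and Zorn's Lemma;
see \cite{G26} for a recent streamlined account. Reich and Simons
\cite{RS05} use Fenchel duality and Zorn's Lemma. Bauschke and Wang
\cite[Theorems~3.1 and~3.6]{BW10} made the theorem \emph{constructive}, in
the sense that $\widetilde T$ is given by a formula. Their proof rests on the
self-duality of the proximal average, on the maximal monotonicity of
operators represented by self-dual functions \cite{BW09}, and on Minty's
theorem \cite{M62}. Azagra, Le~Gruyer and Mudarra \cite{ALM21} later found a
shorter formula. They deduce it from their extension theorem for $C^{1,1}$
jets, which depends on the regularity of convex envelopes \cite{ALM18}.

We show that none of these tools is needed. Define $\widetilde Tx$ to be the
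second component of the point $(u,v)\in X\times Y$ that minimizes
\begin{equation}\label{e:formula}
\sup_{s\in S}\big(\|v-Ts\|^2-\|u-s\|^2\big)+2\|u-x\|^2.
\end{equation}
Taking $s=x$ shows that $\widetilde T$ extends $T$. Comparing two minimizers
shows that $\widetilde T$ is nonexpansive, because the supremum cancels.

What is new here is this direct proof, not the mapping. Up to a quadratic
term and a linear change of variables, the supremum in \eqref{e:formula} is
Fitzpatrick's function \cite{F88}, which Reich and Simons \cite{RS05} adapted
to nonexpansive mappings. Minimizing that function plus a quadratic is an
idea used by Simons and Z\u{a}linescu \cite{SZ04}, and the comparison of two
minimizers is the usual argument for Moreau's proximal mappings \cite{Mo65}.
The closest formula that we know is due to Murari, Furuya and Sch\"onlieb
\cite[Proposition~2.2]{MFS26}. For finite data in Euclidean spaces, they
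rewrite the extension of \cite{ALM21} through a proximal problem that is a
rescaling of \eqref{e:formula}; they take the extension theorem itself from
\cite{ALM21}.

Section~\ref{s:tools} contains one elementary lemma and recalls the
construction of Bauschke and Wang. The extension theorems are in
Section~\ref{s:main}. Lemma~\ref{l:min} and Theorem~\ref{t:main} form the
entire constructive proof of Fact~\ref{f:KV}, including the localization of
the range. The rest of the note identifies $\widetilde T$ with the mapping of
\cite{BW10} and treats firmly nonexpansive mappings.

\section{Squared Distances and Monotone Operators}\label{s:tools}

The following is a standard property of strongly convex functions. It is
proved like the existence of nearest points in closed convex sets.

\begin{lemma}\label{l:min}
Let $c_s\in H$ and $r_s\in\mathbb R$ for $s\in S$, and set
$f(p):=\sup_{s\in S}\big(\|p-c_s\|^2+r_s\big)$. Suppose that $f$ is finite at
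some point of a closed convex set $C\subseteq H$. Then $f$ has a unique
minimizer $p$ over $C$, and
\begin{equation}\label{e:growth}
(\forall q\in C)\quad \|q-p\|^2\leq f(q)-f(p).
\end{equation}
If $C=H$, then $p\in\clconv\{c_s\mid s\in S\}$.
\end{lemma}

\begin{proof}
The function $f$ is lower semicontinuous and bounded below by any $r_s$, so
$m:=\inf_C f$ is finite. For $p,q\in C$ and $0<\lambda<1$,
\begin{equation}\label{e:strong}
m\leq f\big((1-\lambda)p+\lambda q\big)
\leq(1-\lambda)f(p)+\lambda f(q)-\lambda(1-\lambda)\|p-q\|^2,
\end{equation}
since the second inequality is an identity for each $\|\cdot-c_s\|^2+r_s$.
With $\lambda=\frac12$, this shows that a minimizing sequence is Cauchy. Its
limit $p\in C$ satisfies $f(p)=m$. For this $p$, subtract $m$ in
\eqref{e:strong}, divide by $\lambda$, and let $\lambda\downarrow0$. This
gives \eqref{e:growth} and hence uniqueness. Finally, projecting $p$ onto
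$\clconv\{c_s\mid s\in S\}$ increases none of the distances $\|p-c_s\|$. If
$C=H$, the projection is thus a minimizer, so it equals $p$.
\end{proof}

The remaining material of this section is not used in Theorem~\ref{t:main}.

\begin{definition}
A set-valued operator $A\colon X\To X$ is \emph{monotone} when
$\scal{a-b}{a^*-b^*}\geq0$ for all $(a,a^*)$ and $(b,b^*)$ in its graph
$\gra A$. It is \emph{maximal monotone} when, in addition, no monotone
operator has a strictly larger graph.
\end{definition}

\begin{remark}\label{r:L}
Minty's change of variables \cite{M62} is the linear bijection
\[
L\colon X\times X\to X\times X\colon (u,v)\mapsto\tfrac12(u+v,u-v).
\]
If $(a,a^*)=L(u,v)$, then $4\scal{a}{a^*}=\|u\|^2-\|v\|^2$. Applied to
differences, this shows that the nonempty monotone graphs are exactly the
sets $L(\gra T)$ with $T$ nonexpansive. If $T$ is defined on all of $X$, then
$L(\gra T)$ is maximal monotone, because $T$ has no proper extension.
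\end{remark}

For $p=(a,a^*)\in X\times X$, write $p^\top:=(a^*,a)$. For an
extended-real-valued function $f$, we use the conjugate
$f^*(q):=\sup_p(\scal{p}{q}-f(p))$, and $q\in\partial f(p)$ means that $f(p)$
is finite and $f\geq f(p)+\scal{q}{\cdot-p}$.

\begin{definition}[Bauschke and Wang \cite{BW09,BW10}]\label{d:BW}
Given a monotone $A\colon X\To X$ with nonempty graph, set, for $y,y^*\in X$
and $b,c,w\in X\times X$,
\begin{align*}
\Phi_A(y,y^*)&:=\sup_{(a,a^*)\in\gra A}
 \big(\scal{y}{a^*}+\scal{a}{y^*}-\scal{a}{a^*}\big),\\
K_A(b,c)&:=\tfrac12\Phi_A(b)+\tfrac12\Phi_A^*(c^\top)+\tfrac18\|b-c\|^2,\\
\Psi_A(w)&:=\inf\big\{K_A(b,c)\mid \tfrac12(b+c)=w\big\}.
\end{align*}
The operator $\widetilde A$ is given by
$\gra\widetilde A:=\{w\mid w^\top\in\partial\Psi_A(w)\}$.
\end{definition}

We borrow only this definition from \cite{BW09,BW10}, and assume no property
of $\Psi_A$ or $\widetilde A$.

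\section{Main Results}\label{s:main}

\begin{theorem}[constructive Kirszbraun-Valentine extension]\label{t:main}
Let $T\colon S\to Y$ be nonexpansive. For $x\in X$ and $(u,v)\in X\times Y$,
set
\[
\varphi(u,v):=\sup_{s\in S}\big(\|v-Ts\|^2-\|u-s\|^2\big),\qquad
E_x(u,v):=\varphi(u,v)+2\|u-x\|^2.
\]
Then $E_x$ has a unique minimizer $(u_x,v_x)$, and
$\widetilde T\colon X\to Y\colon x\mapsto v_x$ has the following properties.
\begin{enumerate}
\item\label{i:ran} $\ran\widetilde T\subseteq\clconv\ran T$.
\item\label{i:ext} $\widetilde T|_S=T$.
\item\label{i:lip} $\widetilde T$ is nonexpansive.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $T$ is nonexpansive, $\varphi=0$ on $\gra T$, so $E_x$ is finite there.
By the parallelogram law,
\begin{equation}\label{e:centres}
E_x(u,v)=\sup_{s\in S}\big(\|(u,v)-(2x-s,Ts)\|^2-2\|x-s\|^2\big).
\end{equation}
Lemma~\ref{l:min}, with $C=H=X\times Y$, yields the unique minimizer
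and~\ref{i:ran}.

\ref{i:ext}: If $x\in S$, the choice $s=x$ in $\varphi$ gives
\[
E_x(u,v)\geq\|v-Tx\|^2+\|u-x\|^2\geq0=E_x(x,Tx).
\]
Hence the minimizer is $(x,Tx)$.

\ref{i:lip}: Let $(u,v)$ minimize $E_x$ and let $(u',v')$ minimize $E_{x'}$.
Apply \eqref{e:growth} to $E_x$ with $q=(u',v')$ and to $E_{x'}$ with
$q=(u,v)$, and average the two inequalities. The values of $\varphi$ are
finite and cancel, which leaves
\begin{align*}
\|u-u'\|^2+\|v-v'\|^2
&\leq\|u'-x\|^2-\|u-x\|^2+\|u-x'\|^2-\|u'-x'\|^2\\
&=2\scal{u-u'}{x-x'}\\
&\leq\|u-u'\|^2+\|x-x'\|^2.
\end{align*}
Therefore $\|v-v'\|\leq\|x-x'\|$.
\end{proof}

\begin{example}
If $T$ is constant, then $\widetilde T$ is the same constant, by
Theorem~\ref{t:main}\ref{i:ran}. In view of the next theorem, this contains
\cite[Examples~3.2 and~3.3]{BW10}.
\end{example}

Theorems~3.1 and~3.6 of \cite{BW10} concern one particular mapping. To obtain
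them exactly as stated, we check that this mapping is $\widetilde T$.

\begin{theorem}[the Bauschke-Wang extension]\label{t:BW}
Let $T\colon S\to X$ be nonexpansive, set $F:=\frac12(\Id+T)$ and
$A:=F^{-1}-\Id$, and let $\widetilde A$ be as in Definition~\ref{d:BW}. Then
$\widetilde A$ is a maximal monotone extension of $A$, and
\begin{equation}\label{e:same}
2(\Id+\widetilde A)^{-1}-\Id=\widetilde T=P\widetilde T,
\end{equation}
where $\widetilde T$ is as in Theorem~\ref{t:main} and $P$ is the projector
onto $\clconv\ran T$. In particular, the mapping in \eqref{e:same} is a
nonexpansive extension of $T$ to $X$ with range in $\clconv\ran T$.
\end{theorem}

\begin{proof}
Fix $x\in X$. Since $\gra A=L(\gra T)$, expanding the inner products gives
$4\Phi_A(L(u,v))=\varphi(u,v)+\|u\|^2-\|v\|^2$, and so
\[
\Phi_A\big(L(u,v)\big)+\tfrac12\|L(u,v)-(x,x)\|^2
=\tfrac14E_x(u,v)+\tfrac12\|x\|^2.
\]
Thus $p:=L(u_x,v_x)$ minimizes $\Phi_A+\frac12\|\cdot-(x,x)\|^2$. As $\Phi_A$
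is convex, the first-order condition reads
$q:=(x,x)-p\in\partial\Phi_A(p)$. It follows that
$\Phi_A^*(q)=\scal{p}{q}-\Phi_A(p)$, and hence $p\in\partial\Phi_A^*(q)$. Set
\[
w:=\tfrac12(p+q^\top)=L(x,\widetilde Tx),\qquad
d:=p-q^\top=(u_x-x,u_x-x).
\]
Then $d=d^\top=p^\top-q$, whence
$\frac12q+\frac14d=\frac12p^\top-\frac14d=\frac12w^\top$. Adding the
subgradient inequalities for the three terms of $K_A$ at $(p,q^\top)$, we
get, for all $b,c\in X\times X$,
\begin{align*}
K_A(b,c)-K_A(p,q^\top)
&\geq\scal{\tfrac12q+\tfrac14d}{b-p}
 +\scal{\tfrac12p^\top-\tfrac14d}{c-q^\top}\\
&=\scal{w^\top}{\tfrac12(b+c)-w}.
\end{align*}
Therefore $\Psi_A(w)=K_A(p,q^\top)$ and $w^\top\in\partial\Psi_A(w)$. Since
$x$ was arbitrary,
\[
\gra A=L(\gra T)\subseteq L(\gra\widetilde T)\subseteq\gra\widetilde A.
\]
For $z,z'\in\gra\widetilde A$, the two subgradient inequalities add up to
$\scal{(z-z')^\top}{z-z'}\geq0$, so $\widetilde A$ is monotone. But
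$L(\gra\widetilde T)$ is maximal monotone by Theorem~\ref{t:main} and
Remark~\ref{r:L}. Hence $\gra\widetilde A=L(\gra\widetilde T)$, that is,
$(\Id+\widetilde A)^{-1}=\frac12(\Id+\widetilde T)$. Finally,
$P\widetilde T=\widetilde T$ by Theorem~\ref{t:main}\ref{i:ran}.
\end{proof}

In particular, the projection in \cite[Theorem~3.6]{BW10} can be omitted.

A mapping $F\colon S\to X$ is \emph{firmly nonexpansive} when
$\|Fs-Fs'\|^2\leq\scal{Fs-Fs'}{s-s'}$ for all $s,s'\in S$. Expanding the
square shows that this holds exactly when $2F-\Id$ is nonexpansive. Bauschke
\cite{B07} used Zorn's Lemma to extend such an $F$ without leaving
$\clconv\ran F$. Constructive versions under additional hypotheses are
\cite[Theorems~3.4 and~3.5]{BW10}. The general case, left open there, follows
from work of Cavagnari, Savar\'e and Sodini \cite[Theorem~2.3]{CSS23}. Adding
their constraint to our minimization gives a short proof of it.

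\begin{theorem}[firmly nonexpansive extension]\label{t:firm}
Let $F\colon S\to X$ be firmly nonexpansive. Set $T:=2F-\Id$,
$D:=\clconv\ran F$, and $C:=\{(u,v)\mid\frac12(u+v)\in D\}$. For $x\in X$,
let $(u,v)$ be the minimizer of $E_x$ over $C$, and set $Gx:=\frac12(x+v)$.
Then $G\colon X\to X$ is a firmly nonexpansive extension of $F$, and
$\ran G\subseteq D$.
\end{theorem}

\begin{proof}
The set $C$ is closed and convex and contains $\gra T$. Hence
Lemma~\ref{l:min} applies, and the proofs of
Theorem~\ref{t:main}\ref{i:ext} and~\ref{i:lip} show, unchanged, that
$x\mapsto v$ is a nonexpansive extension of $T$. So $G$ is a firmly
nonexpansive extension of $F$.

Now fix $x$ and write $(u,v)=(y+k,y-k)$, where $y\in D$. For every $h\in X$,
the point $(y+h,y-h)$ lies in $C$. By \eqref{e:centres} and the parallelogram
law,
\[
\tfrac12E_x(y+h,y-h)=\sup_{s\in S}\big(\|h-(x-Fs)\|^2+r_s\big),
\]
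where $r_s:=\|y-x+s-Fs\|^2-\|x-s\|^2$ does not depend on $h$. Since $h=k$
minimizes this function over $X$, Lemma~\ref{l:min} gives $x-k\in D$.
Therefore $Gx=\frac12y+\frac12(x-k)\in D$.
\end{proof}

\begin{remark}
The closure of $\ran G$ is in fact all of $D$. Indeed, $\ran G$ contains
$\ran F$ and is the domain of the maximal monotone operator with graph
$L(\gra(2G-\Id))$, and in a Hilbert space every such domain has convex
closure \cite[Theorem~18.6]{S98}.
\end{remark}

\begin{remark}
With Lipschitz bound $1$, the extension of \cite{ALM21} sends $x$ to the
second component of $\nabla g^{**}(x,0)$, where
\[
g(x,y):=\inf_{s\in S}\big(\scal{Ts}{y}+\tfrac12\|x-s\|^2\big)
+\tfrac12\|x\|^2+\|y\|^2.
\]
Completing squares, as is done for finite $S$ in \cite{MFS26}, gives
$g^*(u,v)=\frac14\varphi(u,v)+\frac12\|u\|^2$. Now $\partial g^{**}(x,0)$ is
the set of minimizers of
$g^*(u,v)-\scal{u}{x}=\frac14E_x(u,v)-\frac12\|x\|^2$, namely
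$\{(u_x,v_x)\}$. By Theorem~\ref{t:BW}, the constructions of \cite{BW10} and
\cite{ALM21} therefore produce the same mapping when $Y=X$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{t:main} does not need the linear structure of $Y$.
Let $(Y,\rho)$ be a complete CAT(0) space, and replace $\|v-Ts\|$ by
$\rho(v,Ts)$. Then $X\times Y$ is complete, and \eqref{e:strong} holds for
$f=E_x$ along its geodesics by the CAT(0) inequality. So the minimizer exists
and satisfies \eqref{e:growth}, and \ref{i:ext} and \ref{i:lip} follow as
before. Thus \eqref{e:formula} also gives an explicit extension in this case
of the theorem of Lang and Schroeder \cite{LS97}.
\end{remark}

\end{document}
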